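\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}

\newtcbtheorem{Technical}{Technical Discussion}{breakable,enhanced,sharp corners,colback=gray!10!white}{Technical}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{example}{Example}[subsection]

\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{From the Edge of the Band:\\ A short proof that no prior serves all functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ritov says that every H\"older density is the center of a band on which a Bayesian who does not tailor his prior to the functional $\int f^{2\gamma}w$ is held to the nonparametric rate $n^{\alpha/(1+2\alpha)}$. We give a short proof, in which no posterior is computed or approximated. When the truth is on the edge of the band, and $w$ has the matching signs, the local errors of the Bayes estimator cannot cancel. That they are large follows from the inequalities of Cauchy--Schwarz and Hoeffding.

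The proof covers every sequence of priors and every $\gamma\ne0$. The band, the weight, and the true density do not change with the sample size, and the bound holds almost surely. The same two inequalities give the exact first order error of the exchangeable prior, which is the case treated in the original argument.
\end{abstract}

\section{Introduction and summary}

A frequentist may use a different estimator for each question he is asked. A subjective Bayesian has one posterior, and it should answer all of them. \citet{Ritov2025} argues that in high dimensions this is too much to ask. The theorem that carries his claim is Theorem 3.3.2, on the estimation of $\int f^{2\gamma}w$ from a sample of size $n$ with an $\alpha$-H\"older density $f$. It asserts that each such density $f_0$ is the center of a symmetric band with the following property: a prior on the band which is chosen without regard to $\gamma$ and $w$ does not attain the rate $n^{\alpha/(1+2\alpha)+\varepsilon}$, however small $\varepsilon>0$ is. This theorem is our subject. The two other theorems of that paper, on the consistency and the bias of Bayes procedures, already have proofs of a few lines, and we neither use nor discuss them.

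The original argument follows the posterior. The density is perturbed by bumps with unknown signs, the data are reduced to bin counts, the counts are replaced by normal variables, and the posterior of each sign is expanded by a lemma on two-point priors. To complete this route one should control the errors of the approximations over a growing number of bins, and account for the dependence among the counts and among the signs. The computation is made for the exchangeable prior and the functional $\int f^2$, and it needs a non-constant $f_0$.

We argue that the posterior need not be examined. It is enough to know that it lives on the band. If the truth is on the edge of the band, then at each $x$ the posterior can err in only one direction, and a weight with the matching sign adds up these errors. To make the sum small, the Bayesian has to guess on which side the truth is in most of the bins. Had we erased the bumps before sampling, he would be guessing fair coins, and the bumps are too small to change that by much. This is the whole proof.

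The ingredients have a history. \citet{BickelRitov2003} showed that a rate optimal estimator cannot be plugged efficiently into all bounded linear functionals. Closest to our result is Section 4 of \citet{RBGK}, on linear functionals in the white noise model. There the bias of a Gaussian posterior mean is bounded from below, coordinate by coordinate, and a functional is then chosen to accumulate the biases. The idea of aligning the functional with the errors is theirs. Our contribution is to let the edge of the band do the aligning, pointwise and for every sample, so that no bias calculation is needed and non-linear functionals cost nothing extra. Bumps with random signs are the classical device of \citet{Assouad1983}. Using infinitely many of them to get one distribution which is bad for all sample sizes is familiar from individual lower bounds, cf.\ \citet{Devroye1983}, \citet{Birge1986}, and \citet{AGK2000}. The change of measure is standard, cf.\ \citet[Chapter 2]{Tsybakov2009}. Finally, Section \ref{sec:exch} uses the principle that a set with exponentially small prior mass has small posterior mass, for which see \citet{BSW1999} and \citet[Lemma 1]{Castillo2008}. None of these results is assumed below.

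In Section \ref{sec:setting} we fix the setting, and in Section \ref{sec:tools} we prove the two inequalities. Ritov's theorem, for arbitrary priors, is in Section \ref{sec:all}. Section \ref{sec:exch}, on which that theorem does not depend, returns to his own set and prior. The proofs of the two theorems are in the Appendix.

\section{The mathematical background}

\subsection{Two ways to ignore the functional}\label{sec:setting}

Fix $0<\alpha\le1$. (The range of interest in \citet{Ritov2025} is $1/4<\alpha<1/2$.) Let $\cF_\alpha$ consist of the densities on $(0,1)$ that are bounded away from $0$ and satisfy $|f(x)-f(y)|\le c|x-y|^\alpha$ for some finite $c$. We observe $X=(X_1,\dots,X_n)$, the beginning of an i.i.d.\ sequence with density $f$, and denote probability and expectation by $P_f$ and $\E_f$. A prior $\Pi_n$ is a Borel probability measure with respect to the uniform norm, and it may change with $n$. The parameter, and its Bayes estimator under quadratic loss, are
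\[
 \theta(f)=\int_0^1 f^{2\gamma}(x)w(x)\,dx,
 \qquad
 \hat\theta_n=\int\theta(f)\,\Pi_n(df\mid X).
\]

No lower bound can hold for all pairs of a prior and a functional. Some of the functionals are constant, and, as Ritov points out, a prior can be tailored to a given functional. The condition that the prior does not depend on $(\gamma,w)$ is thus about the order of the choices: the prior is arbitrary, but it is announced first, and then has to serve every $(\gamma,w)$. This is the form of Theorem \ref{th:all}. One may also read the condition as saying that the prior is the symmetric one, while $(\gamma,w)$ is prescribed. This reading is the subject of Theorem \ref{th:exch}.

\subsection{A rare event remains rare under a nearby density}\label{sec:tools}

A guess of $K$ fair coins is well correlated with them only with probability exponentially small in $K$. Moving the density by $\delta$ costs a factor exponential in $n\delta^2$. If $n\delta^2\ll K$, the first effect wins. Technical Discussion \ref{Technical:two} has the exact statements.

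\begin{Technical}{Two elementary inequalities}{two}
\begin{lemma}[\citealp{Hoeffding1963}]\label{lem:coins}
Let $\xi_1,\dots,\xi_K$ be independent fair signs, let $a,t>0$, and let $a_1,\dots,a_K$ be constants with $|a_k|\le a$. Then
\[
 P\Bigl(\sum_k\xi_ka_k\ge tKa\Bigr)\le e^{-Kt^2/2}.
\]
\end{lemma}
\begin{proof}
Apply Markov's inequality to $\exp(t\sum_k\xi_ka_k/a)$, whose mean is $\prod_k\cosh(ta_k/a)\le e^{Kt^2/2}$.
\end{proof}

\begin{lemma}\label{lem:change}
If $f$ and $g$ are positive densities and $0\le T(X)\le1$, then
\[
 (\E_fT)^2\le\exp\Bigl(n\int\frac{(f-g)^2}{g}\Bigr)\,\E_gT .
\]
\end{lemma}
\begin{proof}
Let $L=\prod_{i\le n}f(X_i)/g(X_i)$. By the Cauchy--Schwarz inequality, $(\E_fT)^2=(\E_gLT)^2\le\E_gL^2\,\E_gT$, and $\E_gL^2=\bigl(1+\int(f-g)^2/g\bigr)^n$.
\end{proof}
\end{Technical}

\section{What goes wrong on a band}

\subsection{Every prior misses some functional}\label{sec:all}

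Let $f_0\in\cF_\alpha$ and $m=\inf f_0\in(0,1]$. For $j\ge1$, divide the block $J_j=[\frac1{j+1},\frac1j)$ into $2^j$ bins of length $\ell_j=2^{-j}|J_j|$. On a bin $[x_0,x_0+\ell_j)$ of $J_j$ put
\[
 s(x)=\sin\frac{2\pi(x-x_0)}{\ell_j},
 \qquad
 \delta(x)=\delta_j=\frac m2\,\ell_j^{\alpha}.
\]
The symmetric band around $f_0$ is
\[
 \cS=\bigl\{f\in\cF_\alpha:\ |f-f_0|\le\delta|s|\bigr\}.
\]

\begin{theorem}\label{th:all}
Let $f_0\in\cF_\alpha$, and let $\Pi_1,\Pi_2,\dots$ be any priors on $\cS$. There are a density $f\in\cS$ and a continuous weight $w:(0,1)\to[-1,1]$ such that, $P_f$-almost surely, for every $\gamma\ne0$,
\[
 \liminf_{n\to\infty}\ n^{\alpha/(1+2\alpha)}(\log n)^{2+2\alpha}\,\bigl|\hat\theta_n-\theta(f)\bigr|>0 .
\]
In particular, $n^{\alpha/(1+2\alpha)+\varepsilon}|\hat\theta_n-\theta(f)|\to\infty$ almost surely for every $\varepsilon>0$.
\end{theorem}

See Appendix \ref{app:proofs} for the proof. The pair $(f,w)$ is found by tossing a coin for each bin. The weight on the bin is $s$ or $-s$, according to the coin, and $f=f_0+\delta w$ runs along the edge of the band. At a given sample size we look at a single block. The other blocks are there so that $\cS$, $f$, and $w$ need not depend on $n$, and they can only increase the error.

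\begin{example}
Take $\gamma=1/2$, so that $\theta(f)=\E_fw(X_1)$. The frequentist uses $n^{-1}\sum_iw(X_i)$. Its mean square error is at most $1/n$, for every $f$ and every $w$ with $|w|\le1$. The Bayesian knows more, namely that $f\in\cS$, and may express this by any prior he likes. Yet for one of these weights, under one fixed density in $\cS$, his error is eventually larger than $n^{-1/2}$ by a power of $n$.
\end{example}

\subsection{The exchangeable prior is not moved by the data}\label{sec:exch}

We turn to the set used by \citet{Ritov2025}. Let $K=K_n$ be even, with $K^{1+2\alpha}/n\to\infty$. Divide $(0,1)$ into $K$ equal bins $I_1,\dots,I_K$, and put $\eta=K^{-\alpha}$ and $h(x)=\frac\pi2|\sin\pi Kx|$. Let $\cS_n$ consist of the functions that equal $f_0+\eta\xi_kh$ on $I_k$, where $\xi_k=\pm1$ and $\sum_k\xi_k=0$. They are densities when $n$ is large. The exchangeable prior is the uniform distribution on $\cS_n$.

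Under this prior $\theta$ is close to its mean, except on an exponentially small set, and by Lemma \ref{lem:change} the sample cannot overturn so firm a belief. The estimator therefore stays at the prior mean, while the truth may be at a distance of order $\eta$ from it.

\begin{theorem}\label{th:exch}
Fix $f_0\in\cF_\alpha$, $\gamma$, and an integrable $w$. Let $\psi=2\gamma f_0^{2\gamma-1}w$ and $D=\min_c\int|\psi-c|$. If $\Pi_n$ is uniform on $\cS_n$, and $\bar\theta_n$ is the prior mean of $\theta$, then
\[
 \max_{f\in\cS_n}\E_f|\hat\theta_n-\bar\theta_n|=o(\eta),
 \qquad
 \max_{f\in\cS_n}|\theta(f)-\bar\theta_n|=\bigl(D+o(1)\bigr)\eta .
\]
Hence there are $f_n\in\cS_n$ such that $K^\alpha|\hat\theta_n-\theta(f_n)|\to D$ in $P_{f_n}$-probability.
\end{theorem}

With $K\sim n^{1/(1+2\alpha)}\log n$, the rate is worse than $n^{\alpha/(1+2\alpha)+\varepsilon}$ for every prescribed functional with $D>0$. The case $\gamma=1$, $w=1$, with non-constant $f_0$, is the one in the original argument. Some such condition is unavoidable on this set, since $\int f^2$ is constant on $\cS_n$ when $f_0$ is uniform. Theorem \ref{th:all} has no exceptional $f_0$.

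\appendix
\vspace{3ex}
\noindent\textbf{\Large Appendix}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{th:all}]
Given a sign $\xi_I$ for each bin $I$, let $w_\xi=\xi_Is$ on $I$, and let $f_\xi=f_0+\delta w_\xi\ge m/2$. On each bin, $\delta w_\xi$ has integral $0$, vanishes at both ends, and is $\alpha$-H\"older with constant $\pi m$. Hence it is $\alpha$-H\"older on $(0,1)$ with constant $2\pi m$, and $f_\xi\in\cS$. Let $K=2^j$ be the least power of $2$ with $K^{1+2\alpha}\ge n$. We take $n$ large enough that $j\ge4$.

\emph{The errors do not cancel.} Take the weight to be $w_\xi$. Every $f\in\cS$ satisfies
\[
 (f_\xi-f)w_\xi=\delta s^2-(f-f_0)w_\xi\ge0
\]
at every point. By the mean value theorem,
\[
 \sgn(\gamma)\bigl(\theta(f_\xi)-\theta(f)\bigr)\ge c_\gamma\int_{J_j}(f_\xi-f)w_\xi ,
\]
where $c_\gamma>0$ is the minimum of $|2\gamma|u^{2\gamma-1}$ over $m/2\le u\le2\sup f_0$. Integrate over $f$ with respect to the posterior, and let $\hat f_n$ be the posterior mean of $f$. We obtain
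\begin{equation}\label{eq:error}
 |\theta(f_\xi)-\hat\theta_n|\ge c_\gamma\Bigl(Ka-\sum_{I\subset J_j}\xi_Ia_I(X)\Bigr),
\end{equation}
where
\[
 a=\int_I\delta s^2=\frac{\delta_j\ell_j}2,
 \qquad
 a_I(X)=\int_I(\hat f_n-f_0)s\in[-a,a].
\]
The functions $a_I(\cdot)$ do not involve $\xi$, because the prior does not depend on the weight.

\emph{The signs cannot be guessed.} Let $T_{n,\xi}$ be the indicator of the event $\sum_{I\subset J_j}\xi_Ia_I(X)\ge Ka/2$. Let the signs be independent and fair, and write $\E^\xi$ for the average over them. Let $g_\xi$ be the density that equals $f_0$ on $J_j$ and $f_\xi$ elsewhere. A sample from $g_\xi$ is independent of the $K$ signs of $J_j$. Conditioning on this sample, Lemma \ref{lem:coins} gives $\E^\xi\E_{g_\xi}T_{n,\xi}\le e^{-K/8}$. Also,
\[
 n\int\frac{(f_\xi-g_\xi)^2}{g_\xi}
 \le\frac{nK\ell_j\delta_j^2}{m}
 \le K\,(K\ell_j)^{1+2\alpha}
 =K|J_j|^{1+2\alpha}\le\frac K{16}.
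\]
Hence, by Lemma \ref{lem:change},
\[
 \bigl(\E^\xi\E_{f_\xi}T_{n,\xi}\bigr)^2
 \le\E^\xi\bigl(\E_{f_\xi}T_{n,\xi}\bigr)^2
 \le e^{K/16}e^{-K/8}=e^{-K/16}.
\]

Since $K\ge n^{1/3}$, it follows that $\E^\xi\E_{f_\xi}\sum_nT_{n,\xi}<\infty$. Fix $\xi$ for which $\E_{f_\xi}\sum_nT_{n,\xi}<\infty$. Then, $P_{f_\xi}$-almost surely, $T_{n,\xi}=0$ for all large $n$. For these $n$ and all $\gamma\ne0$, \eqref{eq:error} yields
\[
 |\theta(f_\xi)-\hat\theta_n|\ge\frac{c_\gamma Ka}2
 =\frac{c_\gamma m}{8\,K^{\alpha}\bigl(j(j+1)\bigr)^{1+\alpha}} .
\]
This is the claim, since $K=2^j<2n^{1/(1+2\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exch}]
We have $|f^{2\gamma}-g^{2\gamma}|=O(\eta)$ uniformly over $f,g\in\cS_n$. Hence $D$, and the two maxima divided by $\eta$, are Lipschitz functions of $w\in L_1$, uniformly in large $n$. We may therefore assume that $w$ is continuous on $[0,1]$.

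The contribution of a bin to $\theta$ depends only on its own sign, whose prior mean is $0$. Thus $\theta(f)=\bar\theta_n+\sum_k\xi_ka_k$, where, uniformly in $k$,
\[
 a_k=\frac12\int_{I_k}\bigl((f_0+\eta h)^{2\gamma}-(f_0-\eta h)^{2\gamma}\bigr)w
 =\frac\eta K\bigl(\psi(k/K)+o(1)\bigr).
\]
The maximum of $|\sum_k\xi_ka_k|$ is attained by giving the sign $+1$ to the $K/2$ largest $a_k$. It equals $\min_c\sum_k|a_k-c|=(D+o(1))\eta$, which is the second claim.

For the first claim, choose $C>0$ with $|a_k|\le C\eta/K$, fix $t>0$, and let $A=\{f\in\cS_n:|\theta(f)-\bar\theta_n|\ge tC\eta\}$. The prior is the law of fair signs conditioned on $\sum_k\xi_k=0$, an event of probability at least $1/(K+1)$. By Lemma \ref{lem:coins}, $\Pi_n(A)\le2(K+1)e^{-Kt^2/2}$. Uniformly over $f,g\in\cS_n$ we have $n\int(f-g)^2/g=O(n\eta^2)=o(K)$. Apply Lemma \ref{lem:change} to $T=\Pi_n(A\mid X)$, and average over $g$ with respect to the prior:
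\[
 \max_{f\in\cS_n}(\E_fT)^2\le e^{o(K)}\int\E_gT\;\Pi_n(dg)=e^{o(K)}\,\Pi_n(A)\to0 .
\]
Since $|\hat\theta_n-\bar\theta_n|\le C\eta(t+T)$ and $t$ is arbitrary, the first claim follows. For the last statement, let $f_n$ attain the second maximum.
\end{proof}

\end{document}
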